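# THE PRICE OF AN UNKNOWN BOUND IN SECOND ORDER MINIMAX ESTIMATION ON A CUBE

Claude

*Autonomous unpublished manuscript*

A normal mean lying in a cube $[-m,m]^p$, $p\le\infty$, is estimated under a weighted quadratic loss with summable weights. The known second order minimax estimators depend on $m$, and we show that this cannot be avoided. As $m\to\infty$, the fraction of the second order term that is lost by not knowing $m$ is, up to absolute constants, $\sum w_i^{4/3}$, where the $w_i$ are the normalized weights. We find the best constant in the lower bound as this sum tends to zero. For equal weights the fraction is asymptotic to a constant times $p^{-1/3}$.

## 1. Introduction

Consider $p$ independent observations $X_i\sim N(\theta_i,1)$, where $1\le p\le\infty$. Write $\|\theta\|=\sup_i|\theta_i|$ and $\Sigma_m=\{\theta:\|\theta\|\le m\}$. The risk of an estimator $\delta$ is

$$R(\delta,\theta)=E_\theta\sum_i\lambda_i(\delta_i(X)-\theta_i)^2,\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad \Lambda=\sum_i\lambda_i<\infty .$$

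The estimator $X$ has constant risk $\Lambda$, so we call $\Gamma(\delta,m)=\Lambda-\sup_{\theta\in\Sigma_m}R(\delta,\theta)$ the gain of $\delta$ on $\Sigma_m$. Extending the work of Bickel [3] (see also [2]), Subanar [13] showed for finite and infinite $p$ that

$$\sup_\delta\Gamma(\delta,m)=\frac{\pi^2\Lambda}{m^2}+o(m^{-2})\qquad\text{as } m\to\infty .\tag{1.1}$$

His estimators are built from the value of $m$. We ask how much of (1.1) survives when one estimator must serve for all large $m$. The fraction lost is

$$\Pi=1-\sup_\delta\ \liminf_{m\to\infty}\frac{m^2\,\Gamma(\delta,m)}{\pi^2\Lambda}.$$

Here the weights are known, and they are held fixed while $m\to\infty$. With $p\ge3$ equal weights, for example, the James–Stein estimator keeps only the fraction $(p-2)^2/(\pi p)^2$ of (1.1).

Adaptation to an unknown bound is usually measured by ratios of risks, as in Jiang & Zhang [9] or Armstrong, Kline & Sun [1]. For fixed weights and $m\to\infty$, such ratios do not see the term (1.1). The link between risk improvement and positive solutions of elliptic equations goes back to Brown [4], Stein [12] and Levit [10]. In our problem it gives $\Pi=1-H/(\pi^2\Lambda)$, where $H$ is the best constant in a Hardy inequality for the maximum norm. The main task is to estimate $H$.

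The closest result on $H$ that we know is due to Carron, Chen & Xiong [5, Theorem 1.1(3)], who derive a Hardy inequality from a bound on Dirichlet eigenvalues. Put $w_i=\lambda_i/\Lambda$. Applied to the cube, their theorem gives $\Pi\le1-s^2/j_s^2$ if $s>0$ is such that the first positive zero $j_s$ of the Bessel function $J_s$ equals $\pi/(2\sqrt{w_1})$. This bound is asymptotic to $(2.74\ldots)\,w_1^{1/3}$ as $w_1\to0$.

In section 2 we prove that, for all $p\le\infty$ and all weights,

$$\tfrac12\,\sigma\le\Pi\le C\sigma,\qquad \sigma=\sum_i w_i^{4/3},$$

where $C$ is an absolute constant. Note that $\sigma\le w_1^{1/3}$, and that $\sigma$ can be of order $w_1^{4/3}$. As $\sigma\to0$, the ratio $\Pi/\sigma$ lies between $a-o(1)$ and $\frac32a+o(1)$, where

$$a=2\alpha\Big(\frac{2}{\pi^2}\Big)^{1/3}=1.611\ldots,\qquad \alpha=\frac{\mathrm{Ai}(0)}{|\mathrm{Ai}'(0)|}.$$

An example on the infinite dimensional cube shows that the lower constant $a$ is best possible. (The Airy function $\mathrm{Ai}$ occurs in a different second order minimax problem in [14].) For equal weights we prove that $p^{1/3}\Pi$ has a limit, which is given by a variational formula and is strictly larger than $a$. In section 3 we show that in finite dimension the loss is positive for every norm ball and every positive definite quadratic loss.

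## 2. Estimation with an unknown bound for a weighted quadratic loss function

For finite $p$ put

$$I(u)=4\sum_i\lambda_i\int(\partial_iu)^2\,dx,\qquad J(u)=\int\frac{u^2}{\|x\|^2}\,dx .$$

When $u^2$ is a probability density, $I(u)$ is the weighted Fisher information of [13]. Let $H=H(\lambda_1,\dots,\lambda_p)$ be the largest constant such that

$$I(u)\ge H\,J(u)\tag{2.1}$$

for all compactly supported Lipschitz functions $u$. Thus $H=0$ for $p\le2$. By Fatou's lemma, (2.1) extends to the Sobolev space $W^1_2(\mathbb R^p)$.

The test function $u_0=\prod_i\cos(\pi x_i/2)$ on $\Sigma_1$ shows that $H\le\pi^2\Lambda$. Adding a coordinate does not decrease $H$, as one sees by applying (2.1) in the old coordinates. For $p=\infty$ we may therefore define $H=\lim_nH(\lambda_1,\dots,\lambda_n)$.

We shall use Stein's identity [12]: for finite $p$ and $\delta(x)=x-\psi(x)$ with $\psi$ bounded and Lipschitz,

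$$\Lambda-R(\delta,\theta)=E_\theta\sum_i\lambda_i\,(2\partial_i\psi_i-\psi_i^2)(X).\tag{2.2}$$

**Preliminary lemmas.** The first lemma is the usual information bound for the Bayes risk.

LEMMA 2.1. *Let $p<\infty$ and $\theta=m\xi$, where $\xi$ has density $u^2$ with $u$ Lipschitz and compactly supported. Then every estimator satisfies*

$$E[\Lambda-R(\delta,\theta)]\le I(u)/m^2 .$$

*If $p=\infty$ and $\xi$ consists of independent finite blocks of this kind, the same holds with $I(u)$ replaced by its sum over the blocks.*

PROOF. Let $\phi$ be the standard normal density, $v^2$ the density of $\theta$, and $f=\phi*v^2$. By Brown's identity ([4], [13, (2.4)]), the Bayes risk is $\Lambda-\sum_i\lambda_i\int(\partial_if)^2/f$. The Cauchy–Schwarz inequality gives $(\partial_if)^2/f\le4\,\phi*(\partial_iv)^2$, and $I(v)=I(u)/m^2$. For independent blocks the posterior factorizes, so the Bayes risks add. □

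In particular, a coordinate $\xi_i$ with the *cosine density* $b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$ contributes $\pi^2\lambda_i/b^2$ to $I$.

LEMMA 2.2. *Let $3\le p<\infty$.*

1. *If $\Lambda>2\lambda_1$, then $H\ge(\Lambda-2\lambda_1)^2/\Lambda$.*
2. *For all $s,T>0$ there is a Lipschitz function $u$, vanishing outside $\{s\le\|x\|\le se^T\}$, such that $\int u^2=1$ and $I(u)\le(H+5\pi^2\lambda_1T^{-2})J(u)$.*

PROOF. 1. Let $\psi_i=cx_i/\|x\|^2$ with $c=1-2\lambda_1/\Lambda$. Expanding $\sum_i\lambda_i\int(2\partial_iu+\psi_iu)^2\ge0$ and integrating by parts gives

$$I(u)\ge\int\sum_i\lambda_i(2\partial_i\psi_i-\psi_i^2)u^2\ge\big(2c(\Lambda-2\lambda_1)-c^2\Lambda\big)J(u).$$

2. We use IMS localization [6] in the scale variable, as is done in [5]. Choose $v$ with $I(v)<(H+\pi^2\lambda_1T^{-2})J(v)$. Let $\chi(z)=\sqrt{2/T}\sin(\pi z/T)$ on $[0,T]$ and $\chi=0$ elsewhere, and put $v_z(x)=v(x)\chi(\log\|x\|-z)$.

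We have $\int\chi^2=1$, $\int\chi\chi'=0$ and $\int\chi'^2=\pi^2/T^2$. Also $\sum_i\lambda_i(\partial_i\|x\|)^2\le\lambda_1$ almost everywhere. Hence

$$\int J(v_z)\,dz=J(v),\qquad \int I(v_z)\,dz\le I(v)+4\pi^2\lambda_1T^{-2}J(v).$$

So $I(v_z)<(H+5\pi^2\lambda_1T^{-2})J(v_z)$ for some $z$. Since $I/J$ is invariant under dilations, it remains to dilate and normalize $v_z$. □

Both of our bounds on $H$ come from a single one dimensional problem. Let $V(x)=(1-x^{-2})_+$. For $t\ge0$ put

$$\mu(t)=\inf\Big\{\int_{\mathbb R}(4v'^2+tVv^2):\ v\in W_2^1(\mathbb R),\ \int v^2=1\Big\},\qquad \Delta(t)=1-\frac{\mu(t)}{\pi^2}.$$

The function $\mu$ is nondecreasing, and $0=\mu(0)\le\mu(t)\le\pi^2$. If $t>\pi^2$, the potential $tV$ tends at infinity to a value larger than $\mu(t)$. The infimum is then attained at a positive even ground state $v_t$, which satisfies $4v_t''=(tV-\mu(t))v_t$. On $[-1,1]$ it is a multiple of $\cos(b_tx)$, where $b_t=\sqrt{\mu(t)}/2<\pi/2$.

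LEMMA 2.3. *We have $\Delta(t)\sim2\alpha(2/t)^{1/3}=a(\pi^2/t)^{1/3}$ as $t\to\infty$. Moreover, $\int_{|x|>1}v_t^2=\mu(t)/t$ for $t>\pi^2$.*

PROOF. On $[0,\infty)$ the function $v_t$ is first concave and then convex. It is square integrable and $v_t'(0)=0$, so it is nonincreasing there.

Put $\ell=(2/t)^{1/3}$ and $y_t(s)=v_t(1+\ell s)/v_t(1)$ for $s\ge0$. Then $0<y_t\le1$ and

$$y_t''=\tfrac14\ell^2\big(tV(1+\ell s)-\mu(t)\big)\,y_t .$$

The coefficient tends to $s$ locally uniformly. The only bounded solution of $y''=sy$ on $[0,\infty)$ with $y(0)=1$ is $\mathrm{Ai}(s)/\mathrm{Ai}(0)$. By the Arzelà–Ascoli theorem, $y_t$ converges to it locally in $C^1$. Therefore

$$\ell\,b_t\tan b_t=-y_t'(0)\to1/\alpha .$$

It follows that $b_t=\frac\pi2(1-\alpha\ell+o(\ell))$, which proves the first assertion.

For the second, note that $4s^{-2}\int v_t'^2+t\int V(sx)v_t^2$ is smallest at $s=1$. Differentiation gives $4\int v_t'^2=t\int_{|x|>1}x^{-2}v_t^2$. Now add $t\int Vv_t^2$ to both sides. □

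**A lower bound for every estimator.** The next theorem is not asymptotic. It shows that a loss of order $\sigma$ already occurs when the bound is known up to a factor 2. Its proof uses the inequality

$$\min(1,\|x\|^{-2})=1-\sup_iV(x_i)\ge1-\sum_iV(x_i).\tag{2.3}$$

THEOREM 2.4. *For every $p\le\infty$, every estimator $\delta$ and every $m>0$,*

$$\inf_{m\le s\le2m}s^2\,\Gamma(\delta,s)\le\Big(1-\frac\sigma2\Big)\pi^2\Lambda .$$

PROOF. Suppose that the infimum is at least $h$, where $0<h\le\pi^2\Lambda$. It is enough to show that $h\le(1-\sigma/2)\pi^2\Lambda$. On $\Sigma_{2m}$ we have $\Lambda-R(\delta,\theta)\ge h/\max(m,\|\theta\|)^2$.

Put $\varepsilon_i=w_i^{1/3}$ and $b_i=1+\varepsilon_i\le2$. Let $\theta=m\xi$, where the $\xi_i$ are independent with the cosine densities on $[-b_i,b_i]$. Lemma 2.1 and (2.3) give

$$h\le\sum_i\big(\pi^2\lambda_ib_i^{-2}+h\,EV(\xi_i)\big).$$

Since $V(x)\le2(|x|-1)_+$ and $\sin z\le z$,

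$$EV(\xi_i)\le\frac{2}{b_i}\int_0^{\varepsilon_i}2s\,\frac{\pi^2(\varepsilon_i-s)^2}{4b_i^2}\,ds=\frac{\pi^2\varepsilon_i^4}{12\,b_i^3}\le\frac{w_i\varepsilon_i}{b_i^3}.$$

We now use $h\le\pi^2\Lambda$ and the inequality $1+2\varepsilon\le(1-\varepsilon/2)(1+\varepsilon)^3$, valid on $[0,1]$. They give

$$h\le\pi^2\sum_i\lambda_i\frac{1+2\varepsilon_i}{(1+\varepsilon_i)^3}\le\pi^2\sum_i\lambda_i\Big(1-\frac{\varepsilon_i}{2}\Big)=\Big(1-\frac\sigma2\Big)\pi^2\Lambda .\qquad\square$$

**The best gain without knowledge of $m$.** We first express $\Pi$ through $H$. Write $\Lambda_k=\sum_{i\ge k}\lambda_i$.

THEOREM 2.5. *For every $p\le\infty$ we have $\Pi=1-H/(\pi^2\Lambda)$. If $p<\infty$, there is an estimator $\delta$ such that*

$$R(\delta,\theta)\le\Lambda-\frac{H}{1+(\|\theta\|+c_p)^2}\quad\text{for all }\theta\in\mathbb R^p,\tag{2.4}$$

*where $c_p=(E\|X-\theta\|^2)^{1/2}$.*

PROOF. Step 1: Let $p<\infty$ and $q(x)=H/(1+\|x\|^2)$. The function $q$ is bounded and Lipschitz, and $I(u)\ge\int qu^2$ by (2.1).

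The Allegretto–Piepenbrink theorem [11, Theorem C.8.1] states that a nonnegative Schrödinger operator with bounded potential annihilates a positive function on $\mathbb R^p$. After a rescaling of the coordinates, it gives $v>0$ with $4\sum_i\lambda_i\partial_i^2v+qv=0$. Harnack's inequality and the interior Schauder estimates on unit balls [8] show that $|\nabla v|/v$ and $|\nabla^2v|/v$ are bounded.

Thus $\psi=-2\nabla v/v$ is bounded and Lipschitz, and $\sum_i\lambda_i(2\partial_i\psi_i-\psi_i^2)=q$. By (2.2) and Jensen's inequality, $\delta=x-\psi$ satisfies

$$\Lambda-R(\delta,\theta)=E_\theta\,q(X)\ge\frac{H}{1+E_\theta\|X\|^2}.$$

This implies (2.4), and hence $\liminf m^2\Gamma(\delta,m)\ge H$.

If $p=\infty$, use this estimator for the first $n$ coordinates and $X_i$ for the others. Then $\liminf m^2\Gamma(\delta,m)\ge H(\lambda_1,\dots,\lambda_n)$, and the right side tends to $H$.

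Step 2: Suppose that $\liminf m^2\Gamma(\delta,m)>h>0$. We must show that $h\le H$. For some $m_0>0$ and all bounded $\theta$,

$$\Lambda-R(\delta,\theta)\ge h/\max(m_0,\|\theta\|)^2 .$$

If $p<\infty$, Lemma 2.1 gives $I(u)\ge h\int u^2/\max(m_0/m,\|x\|)^2$ for every test function $u$. Letting $m\to\infty$ yields $h\le H$.

If $p=\infty$, fix $n\ge3$ and $T>0$, and take $u$ on $\mathbb R^n$ from Lemma 2.2(2) with $s=1$. Let $(\xi_1,\dots,\xi_n)$ have density $u^2$. Independently, give each remaining $\xi_i$ the cosine density on $[-1,1]$. Then $\|\xi\|=\max_{i\le n}|\xi_i|\ge1$, and Lemma 2.1 with $\theta=m_0\xi$ gives $hJ(u)\le I(u)+\pi^2\Lambda_{n+1}$. Since $J(u)\ge e^{-2T}$,

$$h\le H+5\pi^2\lambda_1T^{-2}+\pi^2e^{2T}\Lambda_{n+1}.$$

Let $n\to\infty$ and then $T\to\infty$. □

The next lemma places $H$ between two sums of the same form.

LEMMA 2.6. *Let $p<\infty$, $H_k=H(\lambda_k,\dots,\lambda_p)$ and $H_{p+1}=0$. Then*

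$$\sum_k\lambda_k\,\mu\Big(\frac{H_{k+1}}{\lambda_k}\Big)\le H\le\sum_k\lambda_k\,\mu\Big(\frac{H}{\lambda_k}\Big).$$

PROOF. Apply (2.1) and (2.3) to $u=\prod_kv_k(x_k)$, where $\int v_k^2=1$. This gives

$$H\le\sum_k\int(4\lambda_kv_k'^2+HVv_k^2).$$

Minimizing over the $v_k$ proves the right inequality.

For the left inequality it is enough to show that

$$H_k\ge H_{k+1}+\lambda_k\mu(t),\qquad t=H_{k+1}/\lambda_k .\tag{2.5}$$

We may assume that $H_{k+1}>0$. Let $u$ be a test function of $x_k,\dots,x_p$, and put $M=\max_{i>k}|x_i|$ and $M'=\max(M,|x_k|)$. Applying (2.1) with $x_k$ fixed gives

$$4\sum_{i>k}\lambda_i\int(\partial_iu)^2\ge H_{k+1}\int M^{-2}u^2 .$$

Next fix $x_{k+1},\dots,x_p$ and apply the definition of $\mu(t)$ in the variable $x_k/M$. Since $M^{-2}V(x_k/M)=M^{-2}-M'^{-2}$, we obtain

$$4\lambda_k\int(\partial_ku)^2\ge\int\Big(\lambda_k\mu(t)M^{-2}-H_{k+1}\big(M^{-2}-M'^{-2}\big)\Big)u^2 .$$

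Adding the two inequalities and using $M\le M'$ proves (2.5). □

The recursion (2.5) has a statistical meaning. It corresponds to the choice $\psi_k=-2M^{-1}(v_t'/v_t)(x_k/M)$ in (2.2), which for $|x_k|\le M$ is $(2b_t/M)\tan(b_tx_k/M)$. This is the tangent rule of [3] and [13], with the scale read from the later, lighter coordinates. If $|x_k|$ exceeds $M$, the gain already made on those coordinates pays for the loss.

Put $r_k=\lambda_k/\Lambda_k$ and $\tau=\sum_kw_kr_k^{1/3}$. We can now prove the main result.

THEOREM 2.7. *There is an absolute constant $C$ such that, for all $p\le\infty$ and all weights,*

$$\tfrac12\sigma\le\Pi\le C\sigma .\tag{2.6}$$

*Moreover, for each $\varepsilon>0$ there is $\sigma_0>0$, depending only on $\varepsilon$, such that $\sigma<\sigma_0$ implies*

$$(a-\varepsilon)\,\sigma\le\Pi\le(a+\varepsilon)\,\tau\le\tfrac32(a+\varepsilon)\,\sigma .\tag{2.7}$$

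PROOF. If $p=\infty$, the quantities $\Pi$, $\sigma$ and $\tau$ are the limits of those for $(\lambda_1,\dots,\lambda_n)$, by Theorem 2.5 and dominated convergence. So let $p<\infty$. Theorem 2.5 and Lemma 2.6 give

$$\sum_kw_k\,\Delta(H/\lambda_k)\le\Pi\le\sum_kw_k\,\Delta(H_{k+1}/\lambda_k).\tag{2.8}$$

Step 1: The lower bound in (2.6) follows from Theorem 2.4. For the one in (2.7), note that $\Delta(H/\lambda_k)\ge\Delta(\pi^2/w_k)$ and $w_k\le\sigma^{3/4}$, and apply Lemma 2.3.

Step 2: Let $W_k=\Lambda_k/\Lambda$, so that $r_k=w_k/W_k$. The sequence $w_k^{1/3}$ is nonincreasing and $W_k^{-1/3}$ is increasing. Chebyshev's sum inequality for the probabilities $w_k$ gives

$$\tau\le\sigma\sum_kw_kW_k^{-1/3}\le\sigma\int_0^1s^{-1/3}ds=\tfrac32\sigma .$$

Step 3: By Lemma 2.3 and $\Delta\le1$, we have $\Delta(t)\le C_1t^{-1/3}$ for all $t>0$. If $r_k\le1/6$, then

$$\Lambda_{k+1}-2\lambda_{k+1}\ge\Lambda_k-3\lambda_k\ge\Lambda_k/2 .$$

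In that case at least three weights follow $\lambda_k$, and Lemma 2.2(1) gives $H_{k+1}/\lambda_k\ge1/(4r_k)$. If $r_k>1/6$, we use $\Delta\le1$. In both cases $\Delta(H_{k+1}/\lambda_k)\le C_2r_k^{1/3}$. Hence $\Pi\le C_2\tau$, and Step 2 completes the proof of (2.6).

Step 4: Apply (2.6) to the weights $\lambda_{k+1},\dots,\lambda_p$. Their value of $\sigma$ is at most $(r_k/(1-r_k))^{1/3}$. For $r_k\le1/2$ we therefore have, with an absolute implied constant,

$$\frac{H_{k+1}}{\lambda_k}=\frac{\pi^2}{r_k}\big(1+O(r_k^{1/3})\big).$$

By Lemma 2.3 there is $r_0=r_0(\varepsilon)\in(0,1)$ such that $\Delta(H_{k+1}/\lambda_k)\le(a+\varepsilon/2)r_k^{1/3}$ whenever $r_k\le r_0$.

Let $j$ be the first index with $r_j>r_0$; it exists because $r_p=1$. Then (2.8) gives

$$\Pi\le(a+\varepsilon/2)\tau+W_j .$$

For small $\sigma$ we have $W_j<w_j/r_0\le\sigma^{3/4}/r_0\le1/2$, so that $\sigma\ge w_j^{1/3}(1-W_j)\ge w_j^{1/3}/2$. Consequently $W_j\le8\sigma^3/r_0$. Since $\tau\ge\sigma$, this is at most $\varepsilon\tau/2$ when $\sigma$ is small enough. □

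The following example shows that the constant $a$ in the lower bound cannot be increased.

COROLLARY 2.8. *Let $p=\infty$ and $\lambda_k=k^{-\beta}$. Then, with $\zeta$ the Riemann zeta function,*

$$\Pi\sim a\,\sigma\sim a\,\zeta(4/3)\,(\beta-1)^{4/3}\qquad\text{as }\beta\downarrow1 .$$

PROOF. Comparison with an integral gives $r_k\le(\beta-1)/k$. Therefore

$$\frac{\zeta(4\beta/3)}{\zeta(\beta)^{4/3}}=\sigma\le\tau\le\frac{(\beta-1)^{1/3}\,\zeta(\beta+1/3)}{\zeta(\beta)} .$$

Both ends are asymptotic to $\zeta(4/3)(\beta-1)^{4/3}$. Now apply (2.7). □

For these weights the bound obtained from [5] is of order $(\beta-1)^{1/3}$.

**Case when the weights are equal.** Let $\lambda_1=\dots=\lambda_p=1$, write $\Pi_p$ for $\Pi$, and put $\ell=(2/(\pi^2p))^{1/3}$. If $x$ has density $u_0^2$, the rescaled distances to the faces, $y_i=(1-|x_i|)/\ell$, are independent. Their common law $\nu$ has density

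$$2\ell\sin^2(\pi\ell y/2),\qquad 0<y<1/\ell .$$

As $p\to\infty$, this density is $(1+o(1))\,y^2/p$, uniformly on bounded intervals.

Write $d=\min_iy_i$, so that $\|x\|=1-\ell d$. For a bounded Lipschitz function $g$ of $y$, integration by parts gives

$$I(gu_0)=\pi^2p\,\big(Eg^2+2\ell\,E|\nabla g|^2\big),\qquad J(gu_0)=E\big[g^2(1-\ell d)^{-2}\big].\tag{2.9}$$

The next lemma says that, at small cost, $g$ can be made to ignore the coordinates that are far from the faces. Its proof is a probabilistic analogue of localization in Fock space [7].

LEMMA 2.9. *Let $K,\varepsilon>0$ and $K'=Ke^{\pi/(2\varepsilon)}$, and let $p$ be so large that $\nu(0,K')\le1/2$. For every bounded Lipschitz $g\ge0$ there is a bounded Lipschitz $\tilde g\ge0$ such that $\partial_i\tilde g=0$ on $\{y_i>K'\}$ for each $i$, and*

$$E\tilde g^2=Eg^2,\qquad E[\tilde g^2\min(d,K)]=E[g^2\min(d,K)],\qquad E|\nabla\tilde g|^2\le(1+14\varepsilon)^2E|\nabla g|^2 .$$

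PROOF. Let $\varphi(y)=\min\{\pi/2,\ \varepsilon\log_+(y/K)\}$. Thus $\varphi=0$ below $K$, $\varphi=\pi/2$ above $K'$, and $|\varphi'(y)|\le\varepsilon/y$.

Fix $i$. Let $\bar g$ be the root mean square of $g$ in the variable $y_i$, under the probability measure proportional to $\sin^2\varphi\,d\nu$. This measure is at most $2\nu$. Define

$$S_ig=\big(g^2\cos^2\varphi(y_i)+\bar g^2\sin^2\varphi(y_i)\big)^{1/2}.$$

This function is bounded and Lipschitz, and it does not depend on $y_i$ in the range $y_i>K'$.

If a bounded function $F$ does not depend on $y_i$ in the range $y_i\ge K$, then $E[F(S_ig)^2]=E[Fg^2]$. This applies to $F=1$ and to $F=\min(d,K)$.

For $j\ne i$, the Cauchy–Schwarz inequality gives $|\partial_jS_ig|\le S_i|\partial_jg|$. So $S_i$ does not increase $E(\partial_jg)^2$, and it preserves the property that $\partial_jg=0$ on $\{y_j>K'\}$.

It remains to bound $\partial_iS_ig$. Since $g\cos^2\varphi\le S_ig$ and $(g+\bar g)\sin\varphi\cos\varphi\le S_ig$, differentiation gives

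$$|\partial_iS_ig|\le|\partial_ig|+\varepsilon\,|g-\bar g|/y_i .$$

Fix the other variables, put $L=1/\ell$ and $f=g-g(L)$, and let $|\cdot|_\nu$ be the norm of $L_2(\nu)$. The density of $\nu$ lies between $2y^2/L^3$ and $5y^2/L^3$. From $\int_0^Lf^2=-2\int_0^Lyff'$ we get $\int_0^Lf^2\le4\int_0^Ly^2f'^2$. Hence

$$|f/y|_\nu^2\le10\,|g'|_\nu^2,\qquad (\bar g-g(L))^2\le2|f|_\nu^2\le20L^2|g'|_\nu^2,\qquad |1/y|_\nu^2\le5L^{-2}.$$

These give $|(g-\bar g)/y|_\nu\le(\sqrt{10}+10)|g'|_\nu$, and so $E(\partial_iS_ig)^2\le(1+14\varepsilon)^2E(\partial_ig)^2$.

Take $\tilde g=S_p\cdots S_1g$. Each term $E(\partial_ig)^2$ can be increased by only one of these $p$ operations, which proves the lemma. □

To describe the limit, let $\omega_n$ be the law on $(0,\infty)$ with tail $\exp(-y^3/(3n))$. For independent $Y_1,\dots,Y_n$ with this law, define

$$\kappa_n=\sup\Big\{E\big[g(Y)^2\min_jY_j-|\nabla g(Y)|^2\big]:\ Eg(Y)^2=1\Big\},\qquad \kappa=\sup_n\kappa_n,$$

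where $g$ ranges over the bounded Lipschitz functions on $(0,\infty)^n$.

THEOREM 2.10. *For equal weights,*

$$\lim_{p\to\infty}p^{1/3}\,\Pi_p=2\kappa\Big(\frac2{\pi^2}\Big)^{1/3}=:a_*,\qquad\text{and}\qquad a<a_*\le\tfrac32a .$$

PROOF. The first assertion says that $\Pi_p/(2\ell)\to\kappa$.

Step 1: Fix $n$, a function $g$ admissible for $\kappa_n$, and $K>0$. Divide the $p$ coordinates into $n$ blocks whose sizes differ by at most one, and let $Y_j$ be the smallest $y_i$ in block $j$. The density of $Y_j$ converges pointwise to that of $\omega_n$, so the law of $Y$ converges in total variation.

Regarded as a function of $y$, the function $g(Y)$ has squared gradient $|\nabla g|^2(Y)$ almost everywhere. By (2.1), (2.9) and $(1-\ell d)^{-2}\ge1+2\ell d$,

$$1-\Pi_p\le\frac{Eg^2+2\ell\,E|\nabla g|^2}{Eg^2+2\ell\,E[g^2\min(d,K)]}.$$

Let $p\to\infty$ and then $K\to\infty$, and take the supremum over $g$ and $n$. We obtain $\liminf\Pi_p/(2\ell)\ge\kappa$. By (2.7) with $\sigma=p^{-1/3}$, this also shows that $\kappa\le\frac32\alpha$.

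Step 2: Fix $K$. Lemma 2.2(2) with $T=K\ell/2$ gives a function $u$ vanishing outside $\{e^{-K\ell}\le\|x\|\le e^{-K\ell/2}\}$. Replace $u$ by its root mean square over all sign changes of the coordinates. This preserves $\int u^2$ and $J(u)$, and it does not increase $I(u)$.

Now $u=g(y)u_0$, where $g\ge0$ is bounded and Lipschitz, $Eg^2=1$, and $g=0$ when $d>K$. Put $A=E[g^2d]\le K$ and $B=E|\nabla g|^2$. By (2.9), the inequality of Lemma 2.2(2) implies

$$1+2\ell B\le\big(1-\Pi_p+100\,\ell K^{-2}\big)\big(1+2\ell A+O(\ell^2)\big).$$

Therefore

$$0\le\frac{\Pi_p}{2\ell}\le A-B+50K^{-2}+O(\ell).\tag{2.10}$$

In particular $B$ stays bounded as $p\to\infty$.

Step 3: Fix $\varepsilon>0$ and take $\tilde g$ from Lemma 2.9. Let $F$ be the increasing map that carries $\omega_p$ to $\nu$. Both laws have density $(1+o(1))\,y^2/p$ uniformly on bounded intervals. Hence $F(y)/y\to1$ and $F'(y)\to1$ uniformly on $(0,2K']$.

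For large $p$, the function $G(Y)=\tilde g(F(Y_1),\dots,F(Y_p))$ has $\partial_iG=0$ on $\{Y_i>2K'\}$. It is therefore admissible for $\kappa_p$, and

$$E|\nabla G|^2\le(1+o(1))(1+14\varepsilon)^2B .$$

Also $\min_iY_i\ge(1-o(1))\min\{\min_iF(Y_i),K\}$. It follows that

$$\kappa\ge\kappa_p\ge A-(1+14\varepsilon)^2B-o(1).$$

Combine this with (2.10), and let $p\to\infty$, $\varepsilon\to0$ and $K\to\infty$, in this order. The result is $\limsup\Pi_p/(2\ell)\le\kappa$.

Step 4: It remains to prove that $\kappa>\alpha$. Take $t=H$, which is asymptotic to $\pi^2p$, and $u=\prod_iv_t(x_i)$. In place of (2.3) we use

$$\|x\|^{-2}\ge1-\sum_iV(x_i)+2\ell\,\mathbf 1\{\|x\|\le1-\ell\}.$$

Then (2.1) gives

$$H\big(1+2\ell(1-q)^p\big)\le p\,\mu(H),\qquad q=\int_{|x|>1-\ell}v_t^2 .$$

By Lemma 2.3, the region $|x|>1$ contributes $O(1/p)$ to $q$. On $[-1,1]$ the normalization gives $v_t(x)\le\cos(b_tx)$, and $\pi/2-b_t=O(\ell)$. So the region $1-\ell<|x|\le1$ contributes $O(\ell^3)=O(1/p)$.

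Thus $(1-q)^p\ge c>0$ for large $p$. By Lemma 2.3 again,

$$(1-\Pi_p)(1+2c\ell)\le1-2\alpha\ell+o(\ell).$$

Hence $\kappa\ge\alpha+c$. □

We do not have a closed form for $a_*$.

## 3. Extension to a general quadratic loss function

Let $p<\infty$ and let the loss be $(\delta-\theta)'Q(\delta-\theta)$, with $Q$ positive definite. Let the parameter space be $\Omega_m=\{\theta:N(\theta)\le m\}$ for a norm $N$, and put $\Gamma(\delta,m)=\operatorname{tr}Q-\sup_{\Omega_m}R(\delta,\theta)$.

Denote by $\gamma$ the first Dirichlet eigenvalue of $-\operatorname{div}(Q\nabla)$ in the interior of $\Omega_1$. Denote by $H(Q,N)$ the best constant in

$$4\int\nabla u'\,Q\,\nabla u\ge H(Q,N)\int u^2N^{-2}.$$

The last equality in the next theorem is the usual second order formula [2, 3, 13]. We recall its proof so as to cover all norms.

THEOREM 3.1. *For every finite $p$, every positive definite $Q$ and every norm $N$,*

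$$\max_\delta\ \liminf_{m\to\infty}m^2\Gamma(\delta,m)=H(Q,N)<4\gamma=\lim_{m\to\infty}m^2\sup_\delta\Gamma(\delta,m).$$

*In particular, no estimator that is independent of $m$ is second order asymptotically minimax.*

PROOF. An orthogonal change of coordinates makes $Q$ diagonal, preserves the law of the noise, and replaces $N$ by another norm. For finite $p$, the proof of Theorem 2.5 used only the fact that $\|\cdot\|$ is a norm. This gives the first equality.

Take for $u$ the first Dirichlet eigenfunction, extended by zero. Then $\int u^2N^{-2}>\int u^2$, and hence $H(Q,N)<4\gamma$.

Lemma 2.1 gives $m^2\Gamma(\delta,m)\le4\gamma$ for every $\delta$. Conversely, let $v$ be the first eigenfunction of $\Omega_{1+2\varepsilon}$. Let $\psi$ be smooth, compactly supported, and equal to $-2\nabla v/v$ on $\Omega_{1+\varepsilon}$. Uniformly in $\theta\in\Omega_m$, the probability that $X/m\notin\Omega_{1+\varepsilon}$ tends to zero. By (2.2), the estimator $x-m^{-1}\psi(x/m)$ therefore has gain $4\gamma(1+2\varepsilon)^{-2}m^{-2}+o(m^{-2})$. Now let $\varepsilon\to0$. □

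For the Euclidean ball with $Q$ the identity and $p\ge3$, Hardy's classical inequality gives $H=(p-2)^2$, the James–Stein value, while $4\gamma=4j_{p/2-1}^2$. The fraction lost is then of order $p^{-2/3}$. Theorem 2.10 shows that the cube is more expensive, with a loss of order $p^{-1/3}$.

The rotation that diagonalizes $Q$ need not preserve the cube. Theorem 2.7 is therefore a statement about diagonal $Q$, and we leave open the order of the loss on the cube for other $Q$.
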